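\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\In}{\mathrm{In}}
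\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Halfspaces with Tsybakov Noise under\\
Arbitrary Product Distributions and Tractable Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider PAC learning of general halfspaces with Tsybakov noise when the
examples have no geometric regularity. \emph{We give a quasi-polynomial time
algorithm that identifies the target to any accuracy $\eps$ under every product
distribution.} The laws of the coordinates are unknown, and they may be discrete,
arbitrarily biased, or heavy-tailed. The same algorithm handles every Markov
random field on a known graph of bounded treewidth, at any temperature, and every
distribution given by a probabilistic circuit of polynomial size. For arbitrary
product distributions the best previous bound was $d^{\poly(1/\eps)}$, even with
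Massart noise. In the Statistical Query model quasi-polynomial time is necessary,
and pairwise independence does not suffice for it.

We work in the certificate framework of \cite{DKTZ20,DKKTZ20}. \emph{Our main
technical result is a one-sided approximation theorem for an arbitrary additive
function $Z$ on a balanced Markov tree.} There is a sum of squares of
polylogarithmic degree that is at least $1$ on about half of the event $\{Z<0\}$
and is negligible outside this event. No tail or anti-concentration assumption is
needed. This generality lets us absorb the candidate halfspace into the
distribution, so that the disagreement region reduces to a single threshold event.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper shows that conditional independence alone is enough to learn halfspaces
with Tsybakov noise in quasi-polynomial time. We begin with the problem and with
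the role that distributional assumptions have played in it.

\subsection{Background}

A halfspace is a function $h_\w(\x)=\sgn(\ip{\w}{\bar\x})$ on $\R^d$, where
$\w\in\R^{d+1}$, $\bar\x=(\x,1)$, and $\sgn(0)=1$. It is \emph{homogeneous} if the
last entry of $\w$ is zero. In the noise model of Mammen and Tsybakov
\cite{MT99,Tsy04}, an adversary picks a flipping probability for every point,
subject to a bound on how often this probability is close to $1/2$.

\begin{definition}[Learning with Tsybakov Noise]\label{def:tsy}
Let $\alpha\in(0,1)$ and $A\ge1$. The learner receives independent samples
$(\x,y)\sim\D$. Given $\x$, the label is $-f(\x)$ with probability $\eta(\x)$ and
$f(\x)$ otherwise. The halfspace $f$ and the function $\eta$ are unknown, and
\[
\pr[\eta(\x)\ge 1/2-t]\le A\,t^{\alpha/(1-\alpha)}\qquad\text{for all }t\in(0,1/2].
\]
The learner must output $h$ with $\err(h):=\pr[h(\x)\ne f(\x)]\le\eps$.
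\end{definition}

Such an $h$ has misclassification error at most $\mathrm{OPT}+\eps$. Massart
noise, where $\eta$ is bounded by a constant below $1/2$, is a special case.
Already in that case there are super-polynomial Statistical Query (SQ) and
cryptographic lower bounds when the marginal $\D_\x$ is arbitrary
\cite{DK22,DKMR22}. The basic question is therefore which marginals make the
problem tractable.

Diakonikolas, Kane, Kontonis, Tzamos, and Zarifis \cite{DKKTZ20}, improving on the
quasi-polynomial algorithm of \cite{DKTZ20}, learn homogeneous halfspaces in time
$(d/\eps)^{O(1/\alpha)}$ under \emph{well-behaved} marginals. They require
sub-exponential tails, and they require every three-dimensional projection to have
a density that is bounded above and, near the origin, below. For general
halfspaces under the Gaussian, the same authors showed that the SQ complexity with
Massart noise is $d^{\Theta(\log(1/\eps))}$ \cite{DKKTZ22}. So quasi-polynomial
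time is the right goal once thresholds are allowed.

These results rest on the geometry of low-dimensional projections, and most
standard probabilistic models of data do not have that geometry. One binary
feature, or one feature with a power-law tail, already violates the assumptions.
What such models do have is independence or conditional independence. For
arbitrary product distributions, the best published bound we know is the
$d^{\poly(1/\eps)}$ time of agnostic polynomial regression \cite{KKMS08,BOW10}.
It gains nothing from the noise condition and is exponential for $\eps=1/d$.

\subsection{Our Contributions}

We show that the geometric assumptions can be replaced by independence
assumptions. In this subsection $\ell=\log(2dA/\eps)/\alpha$, and $b$ is the bit
complexity of the examples. Remark~\ref{rem:precision} gives the meaning of $b$
for continuous marginals. Every time bound is also a bound on the number of
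samples.

\begin{theorem}[Arbitrary Product Distributions]\label{thm:product}
Suppose that the coordinates of $\x$ are independent and that the labels satisfy
the $(\alpha,A)$-Tsybakov condition with respect to a halfspace $f$. There is an
algorithm that runs in time $2^{\poly(\ell)}\,\poly(b)$ and, with probability
$99\%$, outputs a halfspace $h$ with $\err(h)\le\eps$.
\end{theorem}

The algorithm is told nothing about the laws of the coordinates. They need not
have densities or moments, and neither the weights nor the threshold of $f$ are
restricted. The result extends to strongly dependent coordinates.

\begin{theorem}[Graphical Models and Probabilistic Circuits]\label{thm:dependent}
The guarantee of Theorem~\ref{thm:product} holds in each of the following cases,
with the stated running time multiplied by $\poly(b)$.
\begin{enumerate}
\item[(i)] $\D_\x$ is a Markov random field over a known alphabet of size $q$,
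with arbitrary unknown potentials, and a tree decomposition of its graph of width
$t$ is given. The time is $(q^td/\eps)^{\poly(\ell)}$.
\item[(ii)] $\D_\x$ is given by a smooth and decomposable probabilistic circuit
(a sum-product network) of size $M$. The time is $(M/\eps)^{\poly(\ell)}$.
\item[(iii)] $\D_\x$ is a distribution on $\{\pm1\}^d$ that is Markov on an
unknown tree, or an unknown mixture of $O(1)$ product distributions on
$\{\pm1\}^d$. The time is $2^{\poly(\ell)}$.
\end{enumerate}
\end{theorem}

Case (i) allows arbitrarily low temperature and hard constraints. Case (ii)
includes known hidden Markov models, known mixtures of polynomially many product
distributions, and slices of the cube. Both theorems are instances of
Theorem~\ref{thm:main}, which concerns a class of distributions that we call
\emph{tree sources}.

Two lower bounds, proved by standard methods, put these results in perspective.
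The first is a Boolean analogue of the Gaussian bound in \cite{DKKTZ22}.

\begin{proposition}[SQ Lower Bounds]\label{prop:sq}
Consider an SQ algorithm that makes $Q$ queries of tolerance $\tau$ and, with
probability $2/3$, learns every halfspace to error $\eps$ whenever
$\eta(\x)\le 11/24$. There is an absolute constant $c>0$ such that:
\begin{enumerate}
\item[(a)] If $\D_\x$ is uniform on $\{\pm1\}^d$ and $1/d\le\eps\le c$, then
$Q/\tau^2\ge d^{\Omega(\log(1/\eps))}$.
\item[(b)] For infinitely many $d$, there is an explicit $\D_\x$ with pairwise
independent uniform $\pm1$ coordinates for which $Q/\tau^2\ge2^{\Omega(\sqrt d)}$
when $\eps=c\,d^{-1/4}$.
\end{enumerate}
\end{proposition}

\begin{remark}[Scope]
Our exponents are large and have not been optimized. The proof of
Theorem~\ref{thm:product} gives $2^{O(\ell^{33})}$, so for constant $\eps$ the
algorithm of \cite{BOW10} is faster on product distributions. Our results do not
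subsume \cite{DKKTZ20}, whose algorithm is polynomial and needs no independence.
\end{remark}

\subsection{Overview of Techniques}

A \emph{certificate} against a candidate $h$ is a function $T\ge0$ with
$\E[T\,y\,h(\x)]<0$. Following \cite{DKTZ20,CKMY20}, we reduce learning to finding
certificates. If $T$ is a sum of squares of combinations of known features, it can
be found by an eigenvalue computation. The task is to design quasi-polynomially
many features for which some such $T$ is concentrated on $\{h\ne f\}$. Earlier
work conditions on a band around $h$ and uses the density of a low-dimensional
projection. In our setting the band may be empty, or it may impose arithmetic
constraints on $\x$.

\paragraph{Absorbing the Candidate into the Distribution.}
Place the coordinates at the leaves of a balanced binary tree. At each node,
record a rounded value of the partial sum of the linear form of $h$. Rounding to
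quantiles needs only polynomially many values, as in work on monotone branching
programs \cite{MZ13,GKM11}. The recorded values form a Markov tree, and the value
at the root nearly determines $h$. Conditioning on the root preserves the Markov
property. Thus one side of the disagreement region becomes an event $\{Z<0\}$,
where $Z$ is an unknown sum of functions of the leaves. The features are
conjunctions of a few recorded values. We have no control over the transition
probabilities, so we need an approximation theorem for \emph{all} Markov trees.

\paragraph{A Margin at a Random Scale.}
There may be no single scale at which to study $Z$. An example is a sum of rare
bits with geometrically decreasing weights. We therefore give each outcome its
own scale $r$. Roughly, $r$ is the $K$-th largest deviation of a subtree sum from
its conditional median, where $K$ is polylogarithmic. Many deviations of size $r$
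force many on one level, where they are conditionally independent. A relative
Littlewood--Offord inequality then shows that about half of $\{Z<0\}$ satisfies
$Z\le-r$. We prove this inequality by combining the Sperner-type argument of
Erd\H{o}s \cite{Erd45} with the symmetrization behind the Kolmogorov--Rogozin
inequality. Related local tail bounds for Rademacher sums appear in
\cite{DL08,KK19}.

\paragraph{Light Tails at the Same Scale.}
Fix the states on the paths to the $K$ exceptional nodes, and explore the rest of
the tree from the top. Stop at any node that is likely to have a large deviation
below it. Since the depth is logarithmic, the number of stops and the sum of the
small increments seen are both polynomials of logarithmic degree. We prove that
both have exponential tails, however heavy the tails of $Z$ are. One Chebyshev
polynomial then suppresses the outcomes with a stop or a large increment, and a
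second one amplifies the margin.

\subsection{Related Work}

For homogeneous halfspaces under well-behaved marginals, \cite{ZL21,LZ24} improve
the label complexity of \cite{DKKTZ20} when $\alpha>1/2$ and $\alpha>1/3$,
respectively. With no distributional assumption, Massart noise bounded by $\eta_0$
allows misclassification error $\eta_0+\eps$ in polynomial time
\cite{DGT19,CKMY20}. This does not identify $f$.

The lack of anti-concentration has recently been addressed for the uniform
distribution on the cube. There, polynomial-time agnostic learners achieve error
$O(\mathrm{OPT}^{c})+\eps$ \cite{CKSV26} and $\widetilde O(\mathrm{OPT})+\eps$
\cite{DIM26}. These guarantees do not identify $f$ either. Learning under
dependent coordinates is studied in \cite{KM15,CGMV26} under spectral or
Poincar\'e-type conditions. We assume no condition of this kind.

The closest precedents for our approximation theorem are the squared-polynomial
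certificates of \cite{DKTZ20,DKKTZ22} and the multiplicative sandwiching
polynomials for Gaussian thresholds in \cite{DIKL26}. One-sided polynomial
approximation is also the basis of the reliable learners in \cite{KT14}.

\subsection{Structure of This Paper}

Section~\ref{sec:prelims} defines tree sources. Section~\ref{sec:cert} gives the
certificate algorithm, using the approximation theorem proved in
Section~\ref{sec:approx}. Section~\ref{sec:learn} turns certificates into a
learner and derives the main theorems. The appendices verify the examples of tree
sources and prove Proposition~\ref{prop:sq}.

\section{Preliminaries}\label{sec:prelims}

Running times count arithmetic operations on reals. Put $\zeta(\x)=1-2\eta(\x)$,
so that $\E[y\mid\x]=\zeta(\x)f(\x)$. The only property of the noise that we use
is that, for a known $\zeta_0\in(0,1]$,
\begin{equation}\label{eq:noise}
\zeta(\x)\ge0\ \text{ almost surely}\qquad\text{and}\qquad
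\pr[\zeta(\x)<\zeta_0]\le\eps/32 .
\end{equation}
Tsybakov noise satisfies \eqref{eq:noise} with $\zeta_0=(\eps/(64A))^{1/\alpha}$.
In fact it gives $\pr[\zeta<\zeta_0]\le A\zeta_0^{\alpha}=\eps/64$.

We work on the complete binary tree of depth $\Lambda\ge1$, which has
$n=2^\Lambda$ leaves. The children of an internal node $v$ are written $v'$ and
$v''$.

\begin{definition}[Markov Tree]
Let each node $v$ carry a random \emph{state} $s_v$ from a set of size at most
$S$. Each leaf $i$ may also carry a real random variable $\xi_i$. Let $\In(v)$
consist of all variables in the subtree of $v$ other than $s_v$, and let $\Out(v)$
consist of all variables outside that subtree. The variables form a \emph{Markov
tree of width $S$} if, for every $v$, $\In(v)$ and $\Out(v)$ are independent given
$s_v$.
\end{definition}

We often use the following consequence. Let $F$ be a set of nodes with disjoint
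subtrees. Condition on their states and on any variables outside their subtrees.
Then the collections $\In(v)$, $v\in F$, are independent, and each has its
conditional law given $s_v$ alone. Note also that conditioning on an event
determined by the root state yields another Markov tree.

\begin{definition}[Tree Source]
A distribution $\D_\x$ is an \emph{$(n,S)$-tree source} if it is the law of
$\x=\sum_{i}\xi_i\,\ba_i(s_i)$, where the sum is over the $n$ leaves of a Markov
tree of width $S$ and the $\ba_i$ are known maps from states to $\R^d$. A
\emph{parser} is an algorithm that, given $\x$, samples $(s,\xi)$ from its
conditional law in time $\poly(d,n,S)$.
\end{definition}

A product distribution is a tree source with $S=1$, $\xi_i=\x_i$, and
$\ba_i=\mathbf e_i$, after padding with zero leaves so that $n\le2d$. Its parser
needs no knowledge of the distribution. The next lemma is proved in
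Appendix~\ref{ap:examples}.

\begin{lemma}\label{lem:examples}
The distributions in cases (i) and (ii) of Theorem~\ref{thm:dependent} are tree
sources with $n=\poly(d)$, and with $S=q^{O(t+1)}$ and $S=\poly(M)$ respectively.
In both cases a parser can be built from the given information.
\end{lemma}

A \emph{conjunction} is the indicator that certain nodes have certain states. A
function of the states has \emph{degree} at most $D$ and \emph{weight} at most $W$
if it is a linear combination of conjunctions on at most $D$ nodes whose
coefficients have absolute sum at most $W$. Under multiplication, degree bounds
add and weight bounds multiply. A function is \emph{additive} if it has the form
$Z=\sum_i z_i(s_i)$, where $i$ ranges over the leaves and the $z_i$ are
real-valued.

\section{Efficiently Certifying Non-Optimality}\label{sec:cert}

A \emph{$\tau$-certificate} for $h$ is a function $T(\x)\in[0,1]$ with
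$\E[T(\x)\,y\,h(\x)]\le-\tau$. We allow $T$ to use internal randomness, such as
that of a parser. The target has no certificate, because
$\E[Tyf]=\E[T\zeta]\ge0$.

\paragraph{Main Result of this Section.}
Put $D_0=\Lambda^{28}\log^4(2n/(\eps\zeta_0))$.

\begin{theorem}[Certificates for Tree Sources]\label{thm:cert}
Let $\D_\x$ be an $(n,S)$-tree source with a parser, and assume \eqref{eq:noise}.
There are $\tau=(nS/\eps)^{-O(D_0)}$ and an algorithm with the following
guarantee. Given a halfspace $h$ and $\delta>0$, it runs in time
$\poly(d,1/\tau,\log(1/\delta))$. With probability $1-\delta$, it either returns a
$\tau$-certificate for $h$ that can be evaluated in time $\poly(d,1/\tau)$, or
correctly reports that $\err(h)\le\eps$.
\end{theorem}

\subsection{Intuition and Roadmap of the Proof}

If $\err(h)>\eps$, then for some sign $\varsigma$ the sets $H=\{h=\varsigma\}$ and
$H^*=\{f=-\varsigma\}$ meet in mass at least $\eps/2$. We know $H$ but not $H^*$.
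Section~\ref{ssec:transform} refines the states so that $H$ is nearly a root event
and $H^*$ is nearly the negative set of an additive function. We then condition on
the root event and apply the following theorem.

\begin{theorem}[One-Sided Approximation]\label{thm:approx}
Let $Z$ be an additive function on a Markov tree of depth $\Lambda$ and width $S$,
and let $\kappa\in(0,1/2)$. For some $D=O(\Lambda^{28}\log^4(\Lambda/\kappa))$
there are finitely many functions $q_j$ of degree at most $D$, whose squared
weights sum to at most $(nS)^{O(D)}$, such that $T=\sum_jq_j^2$ satisfies
\[
\E[T\,\one\{Z\ge0\}]\le\kappa
\qquad\text{and}\qquad
\pr[Z<0,\ T\ge1]\ge\tfrac12\pr[Z<0]-\kappa .
\]
\end{theorem}

\subsection{Data Transformation}\label{ssec:transform}

Write $H=\{\ip{\bu}{\x}\in J\}$ and $H^*=\{\ip{\bu^*}{\x}\in J^*\}$, where $J$ and
$J^*$ are open or closed half-lines that are unbounded above.

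\begin{proposition}\label{prop:transform}
Let $m=\lceil24nS/\eps\rceil$. From $H$ and $m$ parsed samples per node, one can
compute in polynomial time a map $(s,\xi)\mapsto\hat s$ with these properties.
\begin{enumerate}
\item $\hat s$ is a Markov tree of width at most $S(2m+1)$.
\item There are an event $\hat H\subseteq H$ determined by the root of $\hat s$
and an additive function $Z$ of $\hat s$ with $\{Z<0\}\subseteq H^*$.
\item With probability at least $1/2$ over the samples,
$\pr[H\setminus\hat H]+\pr[H^*\setminus\{Z<0\}]\le\eps/4$.
\end{enumerate}
\end{proposition}

The construction repeats one rounding step. Let $V\in[-\infty,\infty)$ be a
function of $(s_v,\In(v))$, and let $(s_v^{(j)},V^{(j)})$, $j\le m$, be
independent copies of $(s_v,V)$. Define
\[
\lfloor V\rfloor_v=\max\{V^{(j)}: s_v^{(j)}=s_v,\ V^{(j)}\le V\},
\qquad\max\emptyset=-\infty .
\]

\begin{lemma}\label{lem:round}
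Let $V'\in[-\infty,\infty)$ be a function of $\Out(v)$. For every half-line $J$
that is unbounded above,
$\pr[V+V'\in J,\ \lfloor V\rfloor_v+V'\notin J]\le S/m$.
The probability is over both the point and the copies.
\end{lemma}

\begin{proof}
Fix a state $a$ and a value $t$. Among the $m+1$ independent draws of $(s_v,V)$,
consider those with state $a$ and $V+t\in J$. If the original draw is one of them
and $\lfloor V\rfloor_v+t\notin J$, then it has the strictly smallest value among
them. By symmetry this has probability at most $1/(m+1)$. Since $V$ and $V'$ are
independent given $s_v$, we may average $t$ over the law of $V'$ given $s_v=a$ and
then sum over $a$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transform}]
Using separate samples for each node, define from the bottom up
\[
W_i=\lfloor\xi_i\ip{\bu}{\ba_i(s_i)}\rfloor_i\ \text{ at leaves},\qquad
W_v=\lfloor W_{v'}+W_{v''}\rfloor_v\ \text{ at internal nodes}.
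\]
At an internal node let $\hat s_v=(s_v,W_v)$. At a leaf let $\hat s_i$ consist of
$s_i$ and the position of $\xi_i$ relative to its $m$ sampled values, including
ties. There are at most $2m+1$ positions. Once the samples are fixed, $\hat s_i$
determines $W_i$. It also determines
$W_i^*=\lfloor\xi_i\ip{\bu^*}{\ba_i(s_i)}\rfloor_i$, although the algorithm does
not know $\bu^*$.

All new states in the subtree of $v$, including $\hat s_v$, are functions of
$(s_v,\In(v))$. Hence $\In(v)$ and $\Out(v)$ remain independent given $\hat s_v$.
All new states outside the subtree are functions of $(\hat s_v,\Out(v))$. This
proves Item 1.

Let $\hat H=\{W_{\mathrm{root}}\in J\}$. Rounding never increases a value, so
$\hat H\subseteq H$ and $\{\sum_iW_i^*\in J^*\}\subseteq H^*$. The $W_i^*$ take
finitely many values, so the latter event equals $\{\sum_iW^*_i>t^*\}$ for some
real $t^*$. It is unchanged if we replace $-\infty$ by a sufficiently negative
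real. Take $Z=t^*-\sum_iW_i^*$, absorbing the constant into one leaf. This proves
Item 2.

Finally, perform the roundings one at a time from the bottom up, keeping the exact
sum at the nodes not yet processed. Lemma~\ref{lem:round} applies to each step.
There are $2n-1$ steps for $H$ and $n$ for $H^*$. The expected total loss is at
most $3nS/m\le\eps/8$, and Markov's inequality gives Item 3.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cert}}

Let $\kappa=\eps\zeta_0/64$ and let $D=O(D_0)$ be the degree in
Theorem~\ref{thm:approx}. Suppose that $\err(h)>\eps$, that $\varsigma$ is chosen
so that $\pr[H\cap H^*]\ge\eps/2$, and that the bound in Item 3 of
Proposition~\ref{prop:transform} holds. Then $\hat H\cap\{Z<0\}$ has probability
at least $\eps/4$, and $h\ne f$ on it.

Apply Theorem~\ref{thm:approx} to $\hat s$ conditioned on $\hat H$, and set
$T=\sum_j(\one_{\hat H}\,q_j)^2$. The event $G=\hat H\cap\{Z<0,\,T\ge1\}$ has
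probability at least $\eps/8-\kappa\ge\eps/16$. By \eqref{eq:noise},
$\E[\zeta\one_G]\ge\eps\zeta_0/32=2\kappa$. The parser does not see $y$, so
\[
\E[Tyh]=\E[T\zeta fh]\le-\E[\zeta\one_G]+\E[T\one\{Z\ge0\}]\le-\kappa .
\]

Let $\Phi$ be the vector of all conjunctions of $\hat s$ on at most $D+1$ nodes.
Its length is at most some $L=(nS/\eps)^{O(D)}$. We can write
$\one_{\hat H}q_j=\ip{\mathbf c_j}{\Phi}$ with
$\sum_j\|\mathbf c_j\|_2^2\le W$, for some $W=(nS/\eps)^{O(D)}$. Therefore the
matrix $\Gamma=\E[y\,h(\x)\,\Phi\Phi^\top]$ has an eigenvalue at most $-\kappa/W$.

The algorithm makes $\lceil\log_2(2/\delta)\rceil$ independent trials for each
$\varsigma$. In each trial it builds $\hat s$ and estimates $\Gamma$ from fresh
samples to operator-norm error $\kappa/(4W)$. By Hoeffding's inequality,
$\poly(L,W,1/\kappa,\log(1/\delta))$ samples make all the estimates accurate with
probability $1-\delta/2$. If an estimate has a unit eigenvector $\mathbf c$ with
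eigenvalue at most $-3\kappa/(4W)$, the algorithm returns
$\ip{\mathbf c}{\Phi}^2/L$. This is a $\tau$-certificate for $\tau=\kappa/(2WL)$.
If no trial finds such a vector, it reports that $\err(h)\le\eps$. When
$\err(h)>\eps$, Item 3 holds in some trial with the right sign except with
probability $\delta/2$, and that trial finds a certificate. \qed

\section{One-Sided Approximation on Markov Trees}\label{sec:approx}

This section proves Theorem~\ref{thm:approx}. Only the states matter here, so the
probability space is finite. We may assume that $Z$ is not identically zero.

\subsection{Intuition and Roadmap of the Proof}

Let $Z_v$ be the sum of $z_i(s_i)$ over the leaves in the subtree of $v$. Let
$m_v=m_v(s_v)$ be a median of $Z_v$ given $s_v$. Define the \emph{deviation} of a
node and the \emph{increment} of an internal node by
\begin{equation}\label{eq:increment}
Y_v=Z_v-m_v,\qquad
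\psi_v=Y_v-Y_{v'}-Y_{v''}=m_{v'}+m_{v''}-m_v .
\end{equation}
Leaves have deviation zero, so $Y_v$ is the sum of the increments in the subtree
of $v$. A deviation depends on a whole subtree, but an increment depends on only
three states. We argue about deviations and build polynomials from increments.

Put $\nu=1/(4\Lambda)$, and let $Y_v^*$ be the maximum of $|Y_u|$ over the subtree
of $v$. The \emph{radius} $\rho_v=\rho_v(s_v)$ is the least $t\ge0$ with
$\pr[Y_v^*>t\mid s_v]\le\nu$. Thus
\begin{equation}\label{eq:radius}
\pr[Y_v^*\ge\rho_v\mid s_v]\ge\nu .
\end{equation}
The \emph{score} of an internal node is $\max(\rho_v,|\psi_v|/3)$. Fix
\[
k=\lceil1024\Lambda^2\ln(8\Lambda/\kappa)\rceil,\qquad K=10k\Lambda^3 .
\]
If $n\le K$, the single function $\one\{Z<0\}$ proves the theorem, so assume
$n>K$. Let $r_0$ be the least positive value of $|Z|$. The \emph{scale} $r(s)$ of
an outcome is the larger of $r_0$ and its $K$-th largest score.

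Section~\ref{ssec:margin} shows that about half of $\{Z<0\}$ has margin $r(s)$.
Section~\ref{ssec:tails} shows that, after the $K$ largest scores are fixed, the
rest of $Z$ is described by two low-degree statistics with light tails.
Section~\ref{ssec:assemble} combines the two facts. By convention, the $j$-th
largest of fewer than $j$ numbers is $0$.

\subsection{A Margin at the Random Scale}\label{ssec:margin}

\begin{lemma}[Relative Littlewood--Offord Inequality]\label{lem:lo}
Let $X=\sum_iX_i$ be a sum of independent, finitely supported variables with
medians $\mu_i$. Let $R$ be the $k$-th largest of the values $|X_i-\mu_i|$. For
every $\gamma\in(0,1)$,
\[
\pr[-R<X<0]\le\gamma\,\pr[X<0]+3e^{-\gamma^2k/256}.
\]
\end{lemma}

\begin{proof}
The bound is trivial unless $k\ge32/\gamma$. Let $t$ be the largest positive
number with $\sum_i\pr[|X_i-\mu_i|\ge t]\ge k/2$, or $0$ if there is none. The
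expected number of $i$ with $|X_i-\mu_i|>t$ is below $k/2$. By the Chernoff bound,
$\pr[R>t]\le e^{-k/6}$. It remains to bound $\pr[-t<X<0]$ when $t>0$.

Generate each $X_i$ by drawing two independent copies and choosing the smaller or
the larger with a fair coin. As $\mu_i$ is a median, the copies differ by at least
$t$ with probability at least $\frac12\pr[|X_i-\mu_i|\ge t]$. The number $M$ of
such indices has mean at least $k/4$. So $M\ge k/8\ge4/\gamma$, except with
probability $e^{-k/32}$. Condition on copies for which this holds, and on the
coins of all other indices.

Generate the remaining $M$ coins as follows. Order the indices at random, draw
$B\sim\mathrm{Bin}(M,1/2)$ independently, and choose the larger copy for the first
$B$ indices. Given the order, each increase of $B$ raises $X$ by at least $t$.
Hence, for some $j$, we have $\{X<0\}=\{B\le j\}$ and
$\{-t<X<0\}\subseteq\{B=j\}$. Now
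\[
\pr[B=j]=\sum_{i\le j}\big(\pr[B=i]-\pr[B=i-1]\big)
=\E\Big[\one\{B\le j\}\,\frac{M+1-2B}{M+1-B}\Big].
\]
The fraction is always at most $1$. It is at most $\gamma$ when
$B\ge M/2-\gamma M/8$. Indeed, the numerator is then at most $\gamma M/2$, and if
it is positive the denominator exceeds $M/2$. By Hoeffding's inequality,
$\pr[B=j]\le\gamma\pr[B\le j]+e^{-\gamma^2M/32}$. Averaging over the conditioning
and adding the three error terms proves the lemma.
\end{proof}

\begin{lemma}[Margin]\label{lem:margin}
$\pr[Z\le-r(s)]\ge\frac12\pr[Z<0]-\kappa/2$.
\end{lemma}

\begin{proof}
For each level $j\in\{0,\dots,\Lambda-1\}$, let $R_j$ be the $k$-th largest value
of $|Y_v|$ on that level, and let $R=\max_jR_j$. Given the states of level $j$,
the variables $Z_v$ on that level are independent, have medians $m_v$, and sum to
$Z$. Lemma~\ref{lem:lo} with $\gamma=1/(2\Lambda)$ and a union bound give
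\begin{equation}\label{eq:R}
\pr[-R<Z<0]\le\tfrac12\pr[Z<0]+3\kappa/8 .
\end{equation}

We now compare $R$ with the scores. Fewer than $k\Lambda$ nodes have $|Y_v|>R$. By
\eqref{eq:increment}, fewer than $2k\Lambda$ nodes have $|\psi_v|>3R$.

Let $t_j$ be the $(8k\Lambda^2)$-th largest radius on level $j$. Condition on the
states of that level and suppose $t_j>0$. By \eqref{eq:radius}, the events
$\{Y_v^*\ge t_j\}$ on that level have total probability at least
$8k\Lambda^2\nu=2k\Lambda$. They are independent, so at least $k\Lambda$ of them
occur, except with probability $e^{-k\Lambda/4}\le\kappa/(8\Lambda)$. In that case
$k\Lambda$ distinct nodes have $|Y_u|\ge t_j$, which forces $t_j\le R$.

Thus, except with probability $\kappa/8$, fewer than
$2k\Lambda+8k\Lambda^3\le K$ scores exceed $R$, and so $r(s)\le\max(r_0,R)$. The
event $\{-r_0<Z<0\}$ is empty, and the lemma follows from \eqref{eq:R}.
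\end{proof}

\subsection{Two Low-Degree Statistics with Light Tails}\label{ssec:tails}

Choose $K$ internal nodes, and let $I$ consist of these nodes and their ancestors.
The \emph{frontier} $F$ is the set of nodes outside $I$ whose parent is in $I$. We
have $|F|=|I|+1\le2K\Lambda$. A \emph{pattern} $P$ is such a set $I$ together with
an assignment of states to $I\cup F$ that has positive probability. We also write
$P$ for the event that this assignment occurs. There are at most $n^K$ sets $I$,
so
\begin{equation}\label{eq:patterns}
\sum_P\pr[P]\le n^K .
\end{equation}
A pattern determines the scores in $I$. Let $r_P$ be the larger of $r_0$ and the
$K$-th largest of these scores, and let $c_P=\sum_{v\in F}m_v$. The
\emph{canonical pattern} of an outcome $s$ is obtained by choosing $K$ nodes of
largest score. For this pattern $r_P=r(s)$, and every score outside $I$ is at most
$r_P$.

Fix a pattern $P$ and write $r=r_P$. A node $u\notin I$ is \emph{hot} if
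$\rho_u>r$ and \emph{cold} otherwise. Leaves are cold. A node $u\notin I$ is
\emph{reached} if all its proper ancestors outside $I$ are cold. Let $\mathcal H$
be the set of reached hot nodes and $\mathcal C$ the set of reached cold internal
nodes. Define
\[
N=|\mathcal H|+\sum_{u\in\mathcal C}\one\{|\psi_u|>3r\},\qquad
U=\frac1r\sum_{u\in\mathcal C}\psi_u\,\one\{|\psi_u|\le3r\}.
\]

\begin{proposition}\label{prop:stats}
Let $\sigma=240\Lambda$.
\begin{enumerate}
\item $N$ and $U$ have degree at most $\Lambda+2$ and weight at most
$6nS^{\Lambda+2}$.
\item If $P$ occurs and $N=0$, then $Z=c_P+rU$. If $P$ is the canonical pattern of
the outcome, then $N=0$.
\item $\E[e^{N/\sigma}\mid P]$ and $\E[e^{|U|/\sigma}\mid P]$ are at most
$e^{2|F|}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The contribution of a node $u$ to either statistic has absolute value at most $3$.
It depends only on the path from the frontier to $u$ and on the children of $u$.
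This gives Item 1. If $N=0$, then $\mathcal C$ contains every internal node
outside $I$ and no increment is truncated. So $rU=\sum_{v\in F}Y_v=Z-c_P$. For the
canonical pattern all scores outside $I$ are at most $r$, and hence $N=0$. This
gives Item 2.

For Item 3, call a node \emph{marked} if it lies in $\mathcal H$, or if it lies in
$\mathcal C$ and has $|Y_u|>r$. Let $X$ be the number of marked nodes. We first
bound both statistics by $X$, using a telescoping sum.

\begin{claim}\label{clm:telescope}
$N\le3X$ and $|U|\le|F|+12X$.
\end{claim}

\begin{proof}
Let $\tilde Y_u=Y_u$ for unmarked $u\in\mathcal C$, and $\tilde Y_u=0$ for all
other nodes. Then $|\tilde Y_u|\le r$. Put
$\tilde\psi_u=\tilde Y_u-\tilde Y_{u'}-\tilde Y_{u''}$. Every node of
$\mathcal C\setminus F$ has its parent in $\mathcal C$, so
\[
\Big|\sum_{u\in\mathcal C}\tilde\psi_u\Big|
=\Big|\sum_{v\in F}\tilde Y_v\Big|\le r|F| .
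\]
At most $2X$ nodes of $\mathcal C$ are marked or have a marked child. For every
other $u\in\mathcal C$, each child is a leaf or an unmarked node of $\mathcal C$.
So $\psi_u=\tilde\psi_u$ and $|\psi_u|\le3r$. It follows that
$N\le|\mathcal H|+2X\le3X$. For each of the at most $2X$ exceptions, the term of
$rU$ differs from $\tilde\psi_u$ by at most $6r$. This bounds $|U|$.
\end{proof}

\begin{claim}\label{clm:mgf}
For $\theta=1+\nu/4$ we have $\E[\theta^X\mid P]\le e^{|F|}$.
\end{claim}

\begin{proof}
For $u\notin I$, let $X_u=1$ if $u$ is hot, let $X_u=0$ if $u$ is a leaf, and
otherwise let $X_u=X_{u'}+X_{u''}+\one\{|Y_u|>r\}$. Then $X=\sum_{v\in F}X_v$.
Write $\pi_u=\pr[Y_u^*>r\mid s_u]$, so that $u$ is hot exactly when $\pi_u>\nu$.
Let $c_j=\frac14(1+4\nu)^j$, which lies in $[\frac14,1]$ for $0\le j\le\Lambda$.
We prove by induction that, for $u$ of height $j$,
\begin{equation}\label{eq:induction}
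\E[\theta^{X_u}\mid s_u]\le1+c_j\min(\pi_u,\nu).
\end{equation}
This is immediate for leaves and for hot nodes. For a cold internal node,
\[
\theta^{X_u}-1\le\theta\big(\theta^{X_{u'}+X_{u''}}-1\big)
+(\theta-1)\one\{|Y_u|>r\}.
\]
Condition on $s_u,s_{u'},s_{u''}$, which makes the two subtrees independent. Put
$c=c_{j-1}$, $p'=\min(\pi_{u'},\nu)$, and $p''=\min(\pi_{u''},\nu)$. Since
$p'p''\le\nu\,(p'+p''-p'p'')$, the conditional mean of
$\theta^{X_{u'}+X_{u''}}-1$ is at most
\[
c\,(p'+p''+p'p'')\le c\,(1+2\nu)(p'+p''-p'p'').
\]
The last factor is at most the conditional probability that $Y^*_{u'}>r$ or
$Y^*_{u''}>r$. Its mean given $s_u$ is therefore at most $\pi_u$. Using
$c\ge1/4$, we get
\[
\E[\theta^{X_u}\mid s_u]-1\le\big(c(1+\nu/4)(1+2\nu)+\nu/4\big)\pi_u
\le c(1+4\nu)\pi_u .
\]
As $\pi_u\le\nu$, this proves \eqref{eq:induction}. Given $P$, the variables $X_v$
for $v\in F$ are independent. Hence $\E[\theta^X\mid P]\le(1+\nu)^{|F|}$.
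\end{proof}

Since $\ln\theta\ge1/(20\Lambda)=12/\sigma$, the two claims give Item 3.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}\label{ssec:assemble}

We need one univariate polynomial. Let $\Ch_j$ be the Chebyshev polynomial of
degree $j$. It is bounded by $1$ on $[-1,1]$, it satisfies
$|\Ch_j(\pm\cosh t)|=\cosh(jt)$, and its coefficients have absolute sum at most
$3^j$.

\begin{lemma}\label{lem:cheb}
For $\sigma,\lambda\ge1$ there is a polynomial $p=p_{\sigma,\lambda}$ of degree
$j\le18\sigma\lambda^2$, with coefficients of absolute sum at most $6^j$, such
that $p(-1)=1$ and $p\ge1$ on $(-\infty,-1]$. Moreover, whenever
$\E[e^{|V|/\sigma}]\le e^\lambda$,
\[
\E[p(V)^4\one\{V\ge0\}]\le32e^{-4\lambda}
\qquad\text{and}\qquad
\E[p(V)^4]\le e^{36\sigma\lambda^2}.
\]
\end{lemma}

\begin{proof}
Let $R=288\sigma^2\lambda^2$, $j=\lceil\lambda\sqrt R\,\rceil$,
$p_0(x)=\Ch_j(1-x/R)$, and $p=p_0/p_0(-1)$. We have
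$\operatorname{arccosh}(1+t)\le\sqrt{2t}$ for $t\ge0$, and
$\operatorname{arccosh}(1+t)\ge\sqrt t$ for $t\in[0,1]$. Hence
$p_0(-1)\ge e^\lambda/2$, and for all real $x$,
\[
p_0(x)^4\le e^{12\lambda\sqrt{|x|}}\le e^{|x|/\sigma+36\sigma\lambda^2}.
\]
This gives $\E[p(V)^4]\le16e^{-3\lambda}e^{36\sigma\lambda^2}$, which implies the
second bound. On $[0,2R]$ we have $|p_0|\le1$. For $x>2R$ we have
$12\lambda\sqrt x\le x/(2\sigma)\le(x-R)/\sigma$. So
$\E[p_0(V)^4\one\{V\ge0\}]\le1+e^{\lambda-R/\sigma}\le2$, which gives the first
bound. Finally, $p\ge1$ on $(-\infty,-1]$ because $\Ch_j$ increases on
$[1,\infty)$.
\end{proof}

Keep $\sigma=240\Lambda$, and set
\[
\lambda=16K\Lambda,\qquad t_0=\sigma\lambda/2,\qquad
p_1=p_{\sigma,\lambda},\qquad p_2=p_{\sigma,\,10\sigma\lambda^2}.
\]
Then $2|F|\le\lambda/4$ for every pattern, and $n^Ke^{-\lambda/4}\le\kappa/12$.
For a pattern $P$ let $t_P=\min(-c_P/r_P,\,t_0)$. If $t_P<-t_0$, put $q_P=0$.
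Otherwise put
\[
q_P=\one_P\cdot p_1(U-t_P)\cdot p_2(N-1),
\]
where $U$ and $N$ are the statistics of $P$. Let $T=\sum_Pq_P^2$.

\paragraph{$T$ is negligible on $\{Z\ge0\}$.}
Condition on a pattern with $|t_P|\le t_0$. By Proposition~\ref{prop:stats}, both
$V=U-t_P$ and $V=N-1$ satisfy $\E[e^{|V|/\sigma}\mid P]\le e^\lambda$. If $Z\ge0$
and $N=0$, then $U\ge-c_P/r_P\ge t_P$ and $p_2(N-1)=1$. By the Cauchy--Schwarz
inequality and Lemma~\ref{lem:cheb},
\begin{align*}
\E[q_P^2\one\{Z\ge0\}\mid P]
&\le\E[p_1(U-t_P)^2\one\{U\ge t_P\}\mid P]\\
&\qquad+\E[p_1(U-t_P)^2\,p_2(N-1)^2\one\{N\ge1\}\mid P]\\
&\le\big(32e^{-4\lambda}\big)^{1/2}
+\big(e^{36\sigma\lambda^2}\cdot32e^{-40\sigma\lambda^2}\big)^{1/2}
\le12e^{-2\lambda}.
\end{align*}
By \eqref{eq:patterns}, $\E[T\one\{Z\ge0\}]\le12n^Ke^{-2\lambda}\le\kappa$.

\paragraph{$T$ is large on half of $\{Z<0\}$.}
Proposition~\ref{prop:stats} and Markov's inequality give
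$\pr[|U|\ge t_0-1\mid P]\le2e^{-\lambda/4}$. By \eqref{eq:patterns}, except with
probability $\kappa/2$, every pattern that occurs has $|U|<t_0-1$. Take such an
outcome with $Z\le-r(s)$, and let $P$ be its canonical pattern. Then $N=0$ and
$c_P+r_PU\le-r_P$. Together with $U<t_0-1$, this gives $U\le t_P-1$. In particular
$t_P>-t_0$, and $q_P\ge1$. Lemma~\ref{lem:margin} now yields
$\pr[Z<0,\,T\ge1]\ge\frac12\pr[Z<0]-\kappa$.

\paragraph{Degree and weight.}
We have $\deg p_1=O(\sigma\lambda^2)$, $\deg p_2=O(\sigma^3\lambda^4)$, and
$\lambda=O(\Lambda^6\log(\Lambda/\kappa))$. So each $q_P$ has degree at most
$|I|+|F|+(\Lambda+2)(\deg p_1+\deg p_2)\le D$, for some
$D=\Theta(\Lambda^4\lambda^4)=O(\Lambda^{28}\log^4(\Lambda/\kappa))$. Its weight
is at most
\[
\big(6(6nS^{\Lambda+2}+t_0)\big)^{\deg p_1}
\big(6(6nS^{\Lambda+2}+1)\big)^{\deg p_2}=(nS)^{O(D)} .
\]
There are at most $n^KS^{4K\Lambda}$ patterns, so the squared weights sum to
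$(nS)^{O(D)}$. \qed

\section{Learning a Near-Optimal Halfspace via Cutting Planes}\label{sec:learn}

The reduction in \cite{DKTZ20,DKKTZ20} uses online gradient descent and moment
bounds on $\x$, which we lack. We use the ellipsoid method and weight the examples
by their inverse margin, as in distribution-free work on Massart noise
\cite{CKMY20}. Margins are measured in the norm of the current ellipsoid. A small
random perturbation of the center keeps them away from zero.

For $\beta>0$, let $b(\beta)$ be the least positive integer such that the unit
ball of $\R^{d+1}$ contains a ball of radius $2^{-b(\beta)}$ whose vectors $\w$
all satisfy $\err(h_\w)\le\beta$.

\begin{remark}[Precision]\label{rem:precision}
If the coordinates of $\x$ are $b$-bit rationals, then $b(\beta)\le\poly(d,b)$ for
every $\beta$. Indeed, the system $f(\x)\ip{\w}{\bar\x}\ge1$ over the finite
support is feasible, so it has a solution of bit length $\poly(d,b)$
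\cite[Section 6.2]{GLS88}. For a continuous marginal, the symbol $b$ in
Theorem~\ref{thm:product} stands for the quantity $b(\beta)$ in
Theorem~\ref{thm:main}. This is finite for every distribution, since a slight
shift of the threshold leaves no mass on the separating hyperplane. It is at most
$j+1$ if $f=h_{\w^*}$ and
$\pr[|\ip{\w^*}{\bar\x}|\le2^{-j}\|\w^*\|_2\|\bar\x\|_2]\le\beta$. The algorithm
does not need to know it.
\end{remark}

\begin{theorem}[Learning under Tree Sources]\label{thm:main}
Let $\D_\x$ be an $(n,S)$-tree source with a parser, assume \eqref{eq:noise}, and
let $\tau=(nS/\eps)^{-O(D_0)}$ be as in Theorem~\ref{thm:cert}. There is an
algorithm that, with probability $1-\delta$, outputs a halfspace $h$ with
$\err(h)\le\eps$ in time $\poly(d,1/\tau,b(\beta),\log(1/\delta))$, where
$\beta=\Theta(\tau^2/d^{3/2})$.
\end{theorem}

We use the standard bound for shallow cuts.

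\begin{fact}[{\cite[Section 3.3]{GLS88}}]\label{fact:cut}
Let $\bar d\ge2$ and let $\mathbf e\in\R^{\bar d}$ be a unit vector. The set
$\{\bu:\|\bu\|_2\le1,\ \ip{\bu}{\mathbf e}\ge-1/(2\bar d)\}$ lies in an explicitly
computable ellipsoid whose volume is at most $e^{-\Omega(1/\bar d)}$ times that of
the unit ball.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\bar d=d+1$, $\gamma=\tau/(128\bar d^{3/2})$, and $\beta=\tau\gamma/12$. The
algorithm maintains an ellipsoid
$\mathcal E=\{\mathbf c+\bM\bu:\|\bu\|_2\le1\}$, initially the unit ball. Write
$\hat\x=\bar\x/\|\bM^\top\bar\x\|_2$. Each round has four steps.
\begin{enumerate}
\item Find $\w=\mathbf c+\bM\bz$ with $\|\bz\|_2\le1/(2\bar d)$ and
$\pr[|\ip{\w}{\hat\x}|<\gamma]\le\tau/4$.
\item Run the algorithm of Theorem~\ref{thm:cert} on $h_\w$. If it reports
$\err(h_\w)\le\eps$, output $h_\w$. Otherwise let $T$ be its certificate.
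\item Compute $\tilde\bg$ with $\|\bM^\top(\tilde\bg-\bg)\|_2\le\tau/8$, where
\[
\bg=\E\Big[\frac{T(\x)\,y\,\hat\x}{\max(\gamma,|\ip{\w}{\hat\x}|)}\Big].
\]
\item Use Fact~\ref{fact:cut} to replace $\mathcal E$ by a smaller ellipsoid
containing $\{\w'\in\mathcal E:\ip{\w'-\w}{\tilde\bg}\ge0\}$.
\end{enumerate}

For Step 1, draw $\bz$ uniformly from the ball of radius $1/(2\bar d)$. Its
one-dimensional marginals have density at most $2\bar d^{3/2}$, and
$\bM^\top\hat\x$ is a unit vector. So $\pr_\x[|\ip{\w}{\hat\x}|<\gamma]$ has mean
at most $4\gamma\bar d^{3/2}=\tau/32$, and it is at most $\tau/16$ with
probability at least $1/2$. We draw logarithmically many candidates, estimate this
probability for each to within $\tau/16$, and keep the best. For Step 3, note that
$\bM^\top\bg$ is the mean of a vector of norm at most $1/\gamma$. An empirical
mean therefore suffices. We allow round $t$ to fail with probability
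$\delta/(2t^2)$, and assume from now on that no round fails.

Let $\w'\in\mathcal E$ satisfy $\err(h_{\w'})\le\beta$. We claim that it survives
Step 4. Write $\w'-\w=\bM\bu$, where $\|\bu\|_2\le2$. By Step 1 and the
certificate property,
\[
\ip{\w}{\bg}=\E\big[T\,y\,h_\w(\x)\min(1,|\ip{\w}{\hat\x}|/\gamma)\big]
\le-\tau+\tau/4 .
\]
In $\ip{\w'}{\bg}$, replace $y$ by its conditional mean $\zeta f$. The integrand
is non-negative wherever $h_{\w'}=f$. Its absolute value is always at most
$1+2/\gamma$, because $|\ip{\w'-\w}{\hat\x}|\le2$. Hence
$\ip{\w'}{\bg}\ge-3\beta/\gamma=-\tau/4$. It follows that
$\ip{\w'-\w}{\tilde\bg}\ge\tau/2-2\cdot\tau/8>0$, as claimed. In particular
$\tilde\bg\ne\mathbf 0$.

So $\mathcal E$ always contains a fixed ball of radius $2^{-b(\beta)}$. Its volume
falls by a factor $e^{\Omega(1/d)}$ in every round. The algorithm therefore stops
within $O(d^2\,b(\beta))$ rounds, and its output has error at most $\eps$.
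\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:product} and~\ref{thm:dependent}]
Take $\zeta_0=(\eps/(64A))^{1/\alpha}$. When $n=\poly(d)$ we have
$D_0=O(\ell^{32})$. Theorem~\ref{thm:product} is then the case $S=1$ of
Theorem~\ref{thm:main}. Cases (i) and (ii) of Theorem~\ref{thm:dependent} follow
from Lemma~\ref{lem:examples}.

For case (iii) we use that both classes can be learned properly to total variation
distance $\Delta$, with high probability, in time $\poly(d/\Delta)$. See
\cite{BGPV21} for trees and \cite{FOS08} for mixtures of a constant number of
product distributions. The learned model $\D'_\x$ falls under case (i) or (ii).
Let $m=2^{\poly(\ell)}$ be the sample bound of our algorithm for such models, with
$\delta=1/300$, and take $\Delta=\min(\eps/64,\,1/(300m))$. Label $\D'_\x$ using
the same $f$ and $\eta$, with $\eta=0$ off the support of $\D_\x$. The resulting
distribution $\D'$ satisfies \eqref{eq:noise}, because
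$\pr_\D[\zeta<\zeta_0]\le\eps/64$. We run the algorithm for $\D'$ on $m$ samples
from $\D$. These can be coupled to agree with $m$ samples from $\D'$ except with
probability $1/300$. The output then has error at most $\eps+\Delta$ under $\D$,
and rescaling $\eps$ completes the proof.
\end{proof}

\begin{thebibliography}{DKKTZ22}\small

\bibitem[BGPV21]{BGPV21} A.~Bhattacharyya, S.~Gayen, E.~Price, and
N.~V. Vinodchandran. Near-optimal learning of tree-structured distributions by
Chow--Liu. STOC, 2021.

\bibitem[Bod88]{Bod88} H.~L. Bodlaender. NC-algorithms for graphs with small
treewidth. WG, 1988.

\bibitem[BOW10]{BOW10} E.~Blais, R.~O'Donnell, and K.~Wimmer. Polynomial
regression under arbitrary product distributions. \emph{Machine Learning}, 2010.

\bibitem[CGMV26]{CGMV26} G.~Chandrasekaran, J.~Gaitonde, A.~Moitra, and
A.~Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109.

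\bibitem[CKMY20]{CKMY20} S.~Chen, F.~Koehler, A.~Moitra, and M.~Yau.
Classification under misspecification: Halfspaces, generalized linear models, and
connections to evolvability. arXiv:2006.04787.

\bibitem[CKSV26]{CKSV26} G.~Chandrasekaran, A.~Klivans, K.~Stavropoulos, and
A.~Vasilyan. A fully polynomial-time algorithm for robustly learning halfspaces
over the hypercube. 2026.

\bibitem[DGT19]{DGT19} I.~Diakonikolas, T.~Gouleakis, and C.~Tzamos.
Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS,
2019.

\bibitem[DIKL26]{DIKL26} I.~Diakonikolas, G.~Iakovidis, D.~M. Kane, and S.~Liu.
Testable learning of general halfspaces under Massart noise. arXiv:2602.22300.

\bibitem[DIM26]{DIM26} I.~Diakonikolas, G.~Iakovidis, and M.~Ma. Near-optimal
robust learning of halfspaces over the hypercube. arXiv:2612.31815.

\bibitem[DK22]{DK22} I.~Diakonikolas and D.~M. Kane. Near-optimal statistical
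query hardness of learning halfspaces with Massart noise. COLT, 2022.

\bibitem[DKKTZ20]{DKKTZ20} I.~Diakonikolas, D.~M. Kane, V.~Kontonis, C.~Tzamos,
and N.~Zarifis. A polynomial time algorithm for learning halfspaces with Tsybakov
noise. arXiv, October 2020.

\bibitem[DKKTZ22]{DKKTZ22} I.~Diakonikolas, D.~M. Kane, V.~Kontonis, C.~Tzamos,
and N.~Zarifis. Learning general halfspaces with general Massart noise under the
Gaussian distribution. STOC, 2022.

\bibitem[DKMR22]{DKMR22} I.~Diakonikolas, D.~M. Kane, P.~Manurangsi, and L.~Ren.
Cryptographic hardness of learning halfspaces with Massart noise. NeurIPS, 2022.

\bibitem[DKTZ20]{DKTZ20} I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis.
Learning halfspaces with Tsybakov noise. arXiv, 2020.

\bibitem[DL08]{DL08} L.~Devroye and G.~Lugosi. Local tail bounds for functions of
independent random variables. \emph{Annals of Probability}, 2008.

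\bibitem[Erd45]{Erd45} P.~Erd\H{o}s. On a lemma of Littlewood and Offord.
\emph{Bulletin of the AMS}, 1945.

\bibitem[FOS08]{FOS08} J.~Feldman, R.~O'Donnell, and R.~Servedio. Learning
mixtures of product distributions over discrete domains. \emph{SIAM Journal on
Computing}, 2008.

\bibitem[GKM+11]{GKM11} P.~Gopalan, A.~Klivans, R.~Meka, D.~\v{S}tefankovi\v{c},
S.~Vempala, and E.~Vigoda. An FPTAS for \#Knapsack and related counting problems.
FOCS, 2011.

\bibitem[GLS88]{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[KK19]{KK19} N.~Keller and O.~Klein. Biased halfspaces, noise sensitivity,
and local Chernoff inequalities. \emph{Discrete Analysis}, 2019.

\bibitem[KKMS08]{KKMS08} A.~Kalai, A.~Klivans, Y.~Mansour, and R.~Servedio.
Agnostically learning halfspaces. \emph{SIAM Journal on Computing}, 2008.

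\bibitem[KM15]{KM15} V.~Kanade and E.~Mossel. MCMC learning. COLT, 2015.

\bibitem[KT14]{KT14} V.~Kanade and J.~Thaler. Distribution-independent reliable
learning. COLT, 2014.

\bibitem[LZ24]{LZ24} Y.~Li and C.~Zhang. Efficient active learning halfspaces with
Tsybakov noise: A non-convex optimization approach. AISTATS, 2024.

\bibitem[MT99]{MT99} E.~Mammen and A.~Tsybakov. Smooth discrimination analysis.
\emph{Annals of Statistics}, 1999.

\bibitem[MZ13]{MZ13} R.~Meka and D.~Zuckerman. Pseudorandom generators for
polynomial threshold functions. \emph{SIAM Journal on Computing}, 2013.

\bibitem[PD11]{PD11} H.~Poon and P.~Domingos. Sum-product networks: A new deep
architecture. UAI, 2011.

\bibitem[Tsy04]{Tsy04} A.~Tsybakov. Optimal aggregation of classifiers in
statistical learning. \emph{Annals of Statistics}, 2004.

\bibitem[VSBR83]{VSBR83} L.~Valiant, S.~Skyum, S.~Berkowitz, and C.~Rackoff. Fast
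parallel computation of polynomials using few processors. \emph{SIAM Journal on
Computing}, 1983.

\bibitem[ZL21]{ZL21} C.~Zhang and Y.~Li. Improved algorithms for efficient active
learning halfspaces with Massart and Tsybakov noise. COLT, 2021.

\end{thebibliography}

\appendix

\section{Omitted Proofs from Section~\ref{sec:prelims}}\label{ap:examples}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
It suffices to give the construction on a tree of depth $O(\log d)$ with at most
three children per node. Two of three children can then be grouped under a new node
whose state is the pair of their states. The tree is completed by copying states
downward and adding subtrees that contribute zero. This preserves the Markov
property, at most squares the width, and gives $\poly(d)$ leaves.

\emph{Markov random fields.} Here the probability of $\x$ is proportional to a
product of non-negative functions of cliques of the graph. A tree decomposition of
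width $t$ can be turned in polynomial time into a rooted binary one of width at
most $3t+2$ and depth $O(\log d)$ \cite{Bod88}. Let the state of a node be the
restriction of $\x$ to its bag. Every clique lies in a bag, and each bag separates
the variables below it from the others. So the states form a Markov tree. Assign
each coordinate to one bag containing it. Attach to each node a new leaf with the
same state, which contributes $\sum_i\x_i\mathbf e_i$ over the coordinates
assigned to that bag. All states are read directly from $\x$, so the parser does
not need the potentials.

\emph{Probabilistic circuits.} A circuit \cite{PD11} is a directed acyclic graph
of input, sum, and product gates. An input gate holds an explicit, finitely
supported law for one coordinate. A sum gate holds a probability distribution over
its children. Without loss of generality, a product gate has two children. The
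\emph{scope} of a gate is the set of coordinates below it, and the output gate has
all $d$ coordinates in its scope. Smoothness means that the children of a sum gate
have equal scopes. Decomposability means that the children of a product gate have
disjoint scopes. To sample $\x$, start at the output, follow one random child of
each sum gate and both children of each product gate, and draw a value at each
input reached. The visited gates form the \emph{parse tree}.

We balance the parse tree by the depth reduction of \cite{VSBR83}. The
\emph{piece} $[g]$ is the part of the parse tree rooted at $g$. The piece $[g,g']$
is $[g]$ with $[g']$ removed. The \emph{size} of a piece is its number of inputs,
which is determined by the scopes. Start with the whole parse tree and split
pieces as follows.
\begin{itemize}
\item A piece $[g]$ of size $j\ge2$ contains a unique product gate $u$ whose scope
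has size above $j/2$ while those of its children do not. Split it into $[g,u]$,
$[u']$, and $[u'']$.
\item A piece $[g,g']$ of size $j\ge1$ has a unique product gate $u$ on the path
from $g$ to $g'$ such that $[g,u]$ has size at most $j/2$ and $[g,u']$ has size
above $j/2$. Here $u'$ is the child on the path. Split it into $[g,u]$, $[u',g']$,
and $[u'']$.
\end{itemize}
Sizes halve every two steps, so the depth is $O(\log d)$. A final piece either has
no input and contributes zero, or contributes the value of a single coordinate.
The state of a piece is its name, which consists of one or two gates.

In both rules, the conditions on $u$ depend only on scopes. For a gate satisfying
them, being the splitting gate is therefore the same as being visited. Given this
event, the probability of the piece factors over the three parts. They are thus
independent, with laws that depend only on their names. This is the Markov
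property. To parse $\x$, compute the likelihood of $\x$ at every gate from the
bottom up. Then sample the parse tree from the top down, choosing each child of a
sum gate in proportion to its weight times its likelihood, and apply the splitting
rules.
\end{proof}

\section{Proof of Proposition~\ref{prop:sq}}\label{ap:sq}

An SQ algorithm submits functions $\phi(\x,y)\in[-1,1]$ and receives their means
to within $\tau$. Note that $\eta\le11/24$ implies the Tsybakov condition with
$\alpha=1/2$ and $A=24$.

Let $k$ be a positive multiple of $8$. We use two sets $G\subseteq\{\pm1\}^k$. For
each we give a function $\varphi$ that equals $1$ on $G$, has absolute value at
most $2/3$ elsewhere, and has no Fourier coefficient of degree below $k/4$.

For (a), let $G$ contain only the all-ones point. The part of $\one_G$ of degree
below $k/4$ has absolute value at most
$a=\pr[\mathrm{Bin}(k,1/2)<k/4]\le1/e$, and it equals $a$ on $G$. Subtract this
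part from $\one_G$ and divide by $1-a$.

For (b), let $G=\{\bu:\sum_i\bu_i=0\}$. With $z=\frac1k\sum_i\bu_i$ and the odd
number $j=3k/4+1$, take
\[
\varphi(\bu)=\pm\frac{\Ch_j(z)}{jz}\prod_{i\le k}\bu_i .
\]
The fraction is a polynomial of degree $3k/4$ that equals $\pm1$ at $z=0$, and we
choose the sign so that $\varphi=1$ on $G$. Off $G$ we have $|z|\ge2/k$, so
$|\varphi|\le k/(2j)\le2/3$. Multiplying by the full parity leaves only degrees
$k/4$ and above.

Now let $\bu$ be uniform on $\{\pm1\}^m$. A random $k$-subset of the coordinates
meets a fixed one in at least $k/4$ elements with probability at most
$(16k/m)^{k/4}$. Greedy selection gives a family $\mathcal F$ of at least
$(m/(16k))^{k/4}$ such subsets with pairwise intersections smaller than $k/4$. For
$I\in\mathcal F$, let $f_I=1$ exactly when $\bu_I\in G$, and draw the label with
\[
\E[y\mid\bu]=\tfrac12\varphi(\bu_I)-\tfrac5{12}.
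\]
Then $f_I\cdot\E[y\mid\bu]\in[1/12,3/4]$, so $\eta\le11/24$.

The functions $\varphi(\bu_I)$, $I\in\mathcal F$, are orthogonal and have norm at
most $1$. Compare with the reference distribution in which $\E[y\mid\bu]=-5/12$.
By Bessel's inequality, the mean of a query differs from its reference value by
more than $\tau$ for at most $1/\tau^2$ sets $I$. Let the oracle give the
reference value whenever that is allowed. For fixed coins of the algorithm, the
output is then the same for all but $Q/\tau^2$ sets $I$.

Let $p=|G|/2^k$. No two points of $G$ differ in exactly one coordinate, so
$\pr[f_I=f_{I'}=1]\le p/2$ for $I\ne I'$. Distinct targets therefore disagree with
probability at least $p$. If $\eps<p/2$, a given output is accurate for at most
one target. Success probability $2/3$ thus requires
$Q/\tau^2+1\ge\frac23|\mathcal F|$.

For (a), take $\x=\bu$ and $m=d$, and let $k$ be the largest multiple of $8$ with
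$2^{-k-1}>\eps$. Each $f_I$ is a conjunction, hence a halfspace, and
$|\mathcal F|=d^{\Omega(\log(1/\eps))}$.

For (b), take $m=32k$ and $\x=(\bu_i\bu_{i'})_{i<i'}$, so that $d=\binom m2$ and
the coordinates are pairwise independent. Both $f_I$ and $\varphi(\bu_I)$ are even
in $\bu$, so they are functions of $\x$. The target is a halfspace in $\x$,
because $(\sum_{i\in I}\bu_i)^2$ is an affine function of $\x$. Finally,
$p\ge1/\sqrt{2k}=\Omega(d^{-1/4})$ and
$|\mathcal F|\ge2^{k/4}=2^{\Omega(\sqrt d)}$. \qed

\end{document}
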